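\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\proj}{Proj}

\title{Upper and Lower Bounds on the Network Dependence\\ of Gradient Tracking Ascent}
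\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
You, Huang, and Pu proposed two gradient tracking methods, DGTA and DSGTA, for nonconvex strongly concave min-max problems in which each of $n$ agents keeps its own maximization variable. This paper determines how far their guarantees can be improved by tuning constant stepsizes, for small $\eps$ and condition numbers $\kappa$ above a universal constant. On well-initialized instances, the worst-case iteration complexity of optimally tuned DGTA is
\[
\Theta\big((\kappa^{3/2}+\kappa^{3/4}\chi+(1+\lambda_n)^{-2})\,\eps^{-2}\big)
\]
for every mixing matrix when $\kappa\ge n$, and for every vertex-transitive mixing matrix without this restriction. Here $\lambda_n$ is the smallest eigenvalue, and $\chi$ is an explicit network parameter that the spectrum does not determine. Under the same conditions, exact local maximization leaves the term $\kappa^{3/4}\chi$ unchanged, and on some networks it is $\kappa$ times slower than a single ascent step. Under bounded-variance noise, DSGTA needs $\Omega(\kappa^3\eps^{-4})$ samples per agent for every batch size and every number of agents.
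\end{abstract}

\section{Introduction}

In distributed adversarial and robust learning, agents often share a model while each faces its own adversary. You, Huang, and Pu \cite{you} describe this situation by the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\ \Phi(x):=\frac1n\sum_{i=1}^n\Phi_i(x),\qquad \Phi_i(x):=\max_{y_i\in\cY_i}f_i(x,y_i).
\end{equation}
Each $f_i$ is $L$-smooth, possibly nonconvex in $x$, and $\mu$-strongly concave in $y_i$ (NC-SC), with condition number $\kappa:=L/\mu$. The agents communicate through a mixing matrix $W$ with spectral gap $1-\lambda$ and seek a point with $|\nabla\Phi(x)|\le\eps$.

Their Distributed Gradient Tracking Ascent (DGTA) method combines gradient tracking in $x$ with one local ascent step in $y_i$. Apart from initialization terms, they bound its iteration complexity by
\begin{equation}\label{eq:old}
\cO\left(\Big(\frac{\kappa^2}{\sqrt{1-\lambda}}+\frac{\kappa}{(1-\lambda)^2}\Big)\frac{L\Delta}{\eps^2}\right),
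\end{equation}
where $\Delta$ bounds the initial gap in $\Phi$. For the stochastic variant DSGTA, they state a sample complexity of $\cO(\kappa^3\eps^{-4})$ with large batches and $\cO(\kappa^2\eps^{-4})$ with batch size one.

Both terms of \eqref{eq:old} multiply a network factor by a power of $\kappa$. We ask which of these interactions the method really suffers from. It turns out that one survives, and that it carries the power $\kappa^{3/4}$. The reason is that private maximizers can drift in opposite directions at different agents. Gradient tracking converts this drift into a lasting disagreement in $x$, which conceals a large gradient of $\Phi$ at the average iterate.

\subsection{Related Works}

For a single agent, gradient descent ascent (GDA) has the upper bounds $\cO(\kappa^2\eps^{-2})$ and $\cO(\kappa^3\eps^{-4})$ with exact and stochastic gradients, respectively \cite{lin}. Lower bounds for GDA appear in \cite{mahdavinia}, and a stepsize ratio of order $\kappa$ is necessary and sufficient for local convergence \cite{li}. Ha \cite{ha} determines the complexity of tuned stochastic GDA on the larger Polyak--{\L}ojasiewicz class. Over all first-order methods, the leading NC-SC complexities are $\sqrt\kappa\,\eps^{-2}$ and $\kappa\eps^{-4}$, up to logarithms \cite{zhang21,sapd,zhou,zhang26,wu}. Our lower bounds are larger because they concern specific methods.

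For nonconvex minimization, Koloskova, Lin, and Stich \cite{koloskova} separate the roles of the spectral gap and the smallest eigenvalue in a variant of gradient tracking, and ask whether the latter dependence is tight. Exact worst-case rates for minimization are studied in \cite{tian}. Alghunaim, Cai, and Sayed \cite{alghunaim} write the disagreement as a convolution and compute how each eigenmode amplifies noise. Decentralized min-max methods with inner maximization loops are analyzed in \cite{tsaknakis,xu}. We are not aware of earlier matching bounds in both $\kappa$ and $W$ for these methods or for DGTA.

Several of our tools have precedents. Energy functions built from velocities appear in circuit theory \cite{brayton}, and frequency-domain analysis of algorithms is developed in \cite{lessard}. Circular trajectories serve as counterexamples in \cite{goujaud}. A long linear slope, and noise placed in fresh coordinates, are also used in \cite{ha}.

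\subsection{Main Contribution}

We obtain three results. The lower bounds cover all constant stepsizes, including those tuned to $\eps$. They assume that $\eps$ is small and that $\kappa$ exceeds a universal constant.

Firstly, we bound the complexity of DGTA from above and below on every network. On well-initialized instances, the bounds agree up to universal constants whenever $\kappa\ge n$ or $W$ is vertex-transitive (Table~\ref{tab}). The term $\kappa^{3/2}$ is a single-agent effect, and our main interest lies in the two network terms. The parameter $\chi$, defined in \eqref{eq:chi}, can differ by a factor of order $n^{1/4}$ between matrices with the same eigenvalues.

Secondly, under the same conditions, we determine the complexity of gradient tracking with free exact maximization, which we call GT-Max. It pays the same term $\kappa^{3/4}\chi$. Its penalty for negative eigenvalues is $\kappa$ times that of DGTA.

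Thirdly, DSGTA requires $\Omega(\kappa^3L\Delta\sigma^2\eps^{-4})$ samples per agent for every batch size and every network, with an oracle whose noise level depends on the query point. Thus the exponent $3$ in \cite{you} is exact, additional agents do not reduce this cost, and the stated exponent $2$ for batch size one cannot hold.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Method & Earlier upper bound & This work\\ \midrule
DGTA & $\cO\big(\frac{\kappa^2}{\sqrt{1-\lambda}}+\frac{\kappa}{(1-\lambda)^2}\big)$ \cite{you}
& $\Theta\big(\kappa^{3/2}+\kappa^{3/4}\chi+\frac1{(1+\lambda_n)^2}\big)$\\[4pt]
GT-Max & $\tilde\cO\big(\frac{\kappa}{(1-\lambda)(1+\lambda_n)}\big)$ \cite{koloskova}
& $\Theta\big(\kappa^{3/4}\chi+\frac{\kappa}{(1+\lambda_n)^2}\big)$\\ \bottomrule
\end{tabular}
\caption{Coefficients of $L\Delta/\eps^2$ in the iteration complexity. The last column assumes the conditions of Corollary~\ref{cor:tight}. The entry from \cite{koloskova} is for their tracking variant applied to the functions $\Phi_i$.}
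\label{tab}
\end{table}

\subsection{Notation}

We write $|a|$ and $a\cdot a'$ for the Euclidean norm and inner product, also on $\mC=\R^2$. For a stacked variable $a=(a_1,\dots,a_n)$, let $\bar a$ be the average and $\tilde a_i:=a_i-\bar a$. Stacked norms are normalized:
\[
\ip{a,a'}:=\frac1n\sum_i a_i\cdot a_i',\qquad \|a\|^2:=\ip{a,a},\qquad \|a\|_1:=\frac1n\sum_i|a_i|\le\|a\|.
\]
The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

\subsection{Organization}

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:pre} states the estimates and the hard trajectories. Section~\ref{sec:main} proves the theorems, Section~\ref{sec:ex} evaluates them on specific networks, and Section~\ref{sec:end} concludes. The lemmas are proved in the appendix.

\section{Setup and Algorithms}\label{sec:setup}

\subsection{Assumptions}

We work in the setting of \cite{you}, with $n\ge2$.

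\begin{assumption}\label{as:W}
The matrix $W$ is symmetric and nonnegative, $W\one=\one$, and its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$.
\end{assumption}

\begin{assumption}\label{as:f}
Each $\cY_i$ is convex and compact, with diameter at most $D$. Each $f_i(x,\cdot)$ is $\mu$-strongly concave, and $|\nabla f_i(x,y)-\nabla f_i(x',y')|\le L(|x-x'|+|y-y'|)$ on $\R^d\times\cY_i$. Moreover, $\Phi^*:=\inf\Phi>-\infty$.
\end{assumption}

\begin{assumption}\label{as:noise}
In the stochastic setting, each oracle call uses an independent sample and returns an unbiased estimate of $\nabla f_i(x,y)$ with variance at most $\sigma^2$.
\end{assumption}

\begin{lemma}[{\cite[Lemma 4.3]{lin}}]\label{lem:danskin}
Under Assumption~\ref{as:f}, the map $\hat y_i(x):=\arg\max_{y\in\cY_i}f_i(x,y)$ is $\kappa$-Lipschitz, and $\Phi_i$ is $2\kappa L$-smooth with $\nabla\Phi_i(x)=\nabla_xf_i(x,\hat y_i(x))$.
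\end{lemma}

The two ends of the spectrum act differently, so we set
\[
\rho_+:=\min\{1,1-\lambda_2\},\qquad \rho_-:=\min\{1,1+\lambda_n\},\qquad 1-\lambda=\min\{\rho_+,\rho_-\}.
\]
Let $M:=(W(I-W)^\dagger)^2$, where $\dagger$ denotes the pseudoinverse. With $\phi$ ranging over $\R^n$, define
\begin{equation}\label{eq:chi}
\chi^2:=\max_{\|\phi\|\le1}\|M\phi\|_1,\qquad
\chi_\kappa^2:=\max_{\|\phi\|\le1,\ \max_i|\phi_i|\le\sqrt\kappa}\|M\phi\|_1 .
\end{equation}
The upper bounds involve $\chi$, and the lower bounds involve $\chi_\kappa$. We call $W$ vertex-transitive if the permutations of the agents that preserve $W$ act transitively.

\begin{lemma}\label{lem:chi}
We have $\chi_\kappa\le\chi\le1/\rho_+$. If $\kappa\ge n$, then $\chi_\kappa=\chi$ and $1/\rho_+\le1+\kappa^{1/4}\chi$. If $W$ is vertex-transitive, then $1/\rho_+\le1+2\chi_\kappa$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:chi}.\end{proof}

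\subsection{Algorithms}

Put $u_i^t:=\nabla_xf_i(x_i^t,y_i^t)$ and $q_i^t:=\nabla_yf_i(x_i^t,y_i^t)$. DGTA starts from $g^0=u^0$ and iterates\footnote{This is the tracker update used in Algorithm 2 and in the proofs of \cite{you}. As printed, their Algorithm 1 leaves the gradient difference unmixed.}
\begin{align}
x^{t+1}&=W(x^t-\eta_xg^t),\qquad g^{t+1}=W(g^t+u^{t+1}-u^t),\label{eq:gt}\\
y_i^{t+1}&=\proj_{\cY_i}(y_i^t+\eta_yq_i^t).\label{eq:asc}
\end{align}
DSGTA replaces $u_i^t$ and $q_i^t$ by averages of $b$ oracle calls. GT-Max replaces \eqref{eq:asc} by $y_i^t=\hat y_i(x_i^t)$ for all $t\ge0$. It is the limit of running ever longer inner loops.

For the deterministic methods, $\bar g^t=\bar u^t$ and $\bar x^{t+1}=\bar x^t-\eta_x\bar u^t$. We measure the quality of a starting state by the residual
\[
R_t^2:=\|\tilde x^t\|^2+\|y^t-\hat y(\bar x^t)\|^2+\|g^t\|^2/L^2 .
\]
Given positive $L,\mu,\Delta,D,R$, let $\cP$ be the class of problems and starting points, in any finite dimensions, that satisfy Assumption~\ref{as:f}, $\Phi(\bar x^0)-\Phi^*\le\Delta$, and $R_0\le R$. Let $T_\eps$ be the first $t$ with $|\nabla\Phi(\bar x^t)|\le\eps$.

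\section{Preliminary Analysis}\label{sec:pre}

Assumptions~\ref{as:W} and~\ref{as:f} hold throughout. Multiplying all $f_i$ by a constant and dividing the stepsizes by it preserves $x^t$ and $y^t$, so we may normalize $L$.

For the upper bounds, take $L=1$, fix $T\ge1$, and let $\eta_y=1/6$ in DGTA. Lemmas~\ref{lem:descent}--\ref{lem:net} require only $\bar g^0=\bar u^0$ of the initial tracker. They concern the increments
\[
s^t:=x^t-x^{t-1},\qquad r^t:=y^t-y^{t-1},\qquad v^t:=u^t-u^{t-1},
\]
and the sums
\begin{gather*}
U:=\sum_{t=0}^{T-1}|\bar u^t|^2,\qquad E:=\sum_{t=0}^{T-1}|\nabla\Phi(\bar x^t)-\bar u^t|^2,\qquad V:=\sum_{t=1}^T\|v^t\|^2,\\
V':=\|v^1\|^2+\sum_{t=1}^{T-1}\|v^{t+1}-v^t\|^2+\|v^T\|^2,\qquad
\cS:=4\|r^1\|^2+\sum_{t=1}^T\big(\ip{v^t,s^t}+2\|s^t\|^2\big).
\end{gather*}

\begin{lemma}\label{lem:descent}
Let $\eta_x\le1/(8\kappa)$ and $\Phi(\bar x^0)-\Phi^*\le\Delta$. For DGTA and GT-Max, $\|r^1\|\le3\kappa R_0$ and
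\begin{gather}
\frac2{\eta_x}(\Phi(\bar x^T)-\Phi^*)+\sum_{t=0}^{T-1}|\nabla\Phi(\bar x^t)|^2+\frac34U\le\frac{2\Delta}{\eta_x}+E,\label{eq:descent}\\
|y_i^t-\hat y_i(\bar x^t)|\le2\kappa|\tilde x_i^t|+12\kappa|r_i^{t+1}|.\label{eq:lag}
\end{gather}
For GT-Max, the last term of \eqref{eq:lag} can be omitted.
\end{lemma}
\begin{proof}See Appendix~\ref{app:descent}.\end{proof}

We control $E$ by estimating $\cS$ from both sides. The local dynamics bound it from below.

\begin{lemma}\label{lem:agent}
For DGTA and GT-Max, $\sum_{t=1}^T\|r^t\|^2\le2\kappa\cS$ and $V\le4\kappa\cS$. Moreover, $V'\le C\cS$ for DGTA, and $V'\le C\kappa\cS$ for GT-Max.
\end{lemma}
\begin{proof}See Appendix~\ref{app:agent}.\end{proof}

The bound on $V'$ says that a single ascent step suppresses rapid oscillations of the local gradients. This matters because, in the following upper estimate of $\cS$, the factor $\rho_-^{-2}$ multiplies only $V'$.

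\begin{lemma}\label{lem:net}
Let $4\eta_x\le\min\{\rho_+,\rho_-^2\}$ and $\Xi:=4R_0^2/(1-\lambda)$. Then \eqref{eq:gt} implies
\begin{align}
\cS&\le2\eta_x^2U+7\eta_xV+3\eta_x\rho_-^{-2}V'+2\sqrt{V\Xi}+17\Xi+4\|r^1\|^2,\label{eq:supply}\\
\sum_{t=0}^{T-1}\|\tilde x^t\|_1^2&\le C\big(\Xi+\eta_x^2(1+\chi^4)V+\eta_x^2\rho_-^{-4}V'\big).\label{eq:cons}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:net}.\end{proof}

For the lower bounds, take $L=L_0$, a sufficiently large universal constant. Assume $\kappa\ge\kappa_0:=4L_0$, so that $\mu\le1/4$. We look for exact trajectories along which $\nabla\Phi$ stays large while $\Phi$ decreases slowly.

\begin{definition}\label{def:orbit}
Let $\tau$ be the first coordinate of $x$, and let $f_i=h_i-\gamma_i\tau$. Suppose that $h_i$ is $(L_0-1)$-smooth and $\mu$-strongly concave on a compact convex $\cY_i$, and that $H:=\frac1n\sum_i\max_yh_i(\cdot,y)$ is bounded below. An \emph{orbit} is a solution of the recursions of the method, with $\bar g^0=\bar u^0$, such that for some $\nu,P\ge0$ and $G>0$,
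\[
\tau_i^t=\nu t,\qquad \bar\gamma\nu\le P,\qquad |\nabla\Phi(\bar x^t)|\ge G\qquad\text{for all }i,t.
\]
Its \emph{ratio} is $G^2/P\in(0,\infty]$. Its \emph{size} is $G^{-1}$ times the largest of $R_0$, $|\bar\gamma|$, $(H(\bar x^0)-\inf H)^{1/2}$, and the diameters of the $\cY_i$.
\end{definition}

\begin{lemma}\label{lem:scale}
Suppose there is an orbit of ratio $Q$ and size at most $K$. If $4K\eps\le\min\{\sqrt\Delta,D,R\}$, then $\sup_{\cP}T_\eps\ge Q\Delta/(8\eps^2)$ for the same stepsizes.
\end{lemma}
\begin{proof}See Appendix~\ref{app:scale}.\end{proof}

The main construction is the following orbit, in which the private maximizers keep the agents apart.

\begin{lemma}\label{lem:wave}
Let $\eta_0>0$ and $\chi_\kappa>0$. If the stepsizes lie in $[\eta_0,2]$, then DGTA and GT-Max each have an orbit of ratio at least $c\,\eta_x^3\kappa^3\chi_\kappa^4$. Its size is bounded in terms of $\kappa,W,\eta_0$.
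\end{lemma}
\begin{proof}See Appendix~\ref{app:wave}.\end{proof}

Further orbits account for the other terms and the remaining stepsizes.

\begin{lemma}\label{lem:orbits}
Let $\eta_0>0$. Orbits with the following ratios exist:
\begin{enumerate}[label=(\alph*),nosep]
\item $1/\eta_x$, for DGTA and GT-Max with any stepsizes;
\item $\infty$, for DGTA with $\eta_x\ge\mu$ or $\eta_y\ge2$;
\item $\infty$, for DGTA with $\eta_x\ge8\rho_-^2$, and for GT-Max with $\eta_x\ge8\mu\rho_-^2$;
\item at least $c\,\kappa^3\eta_x/\eta_y^2$, for DGTA with $\eta_x\ge\eta_0$ and $\eta_y\le2$.
\end{enumerate}
The sizes are bounded in terms of $\kappa$ in (a) and (b), and in terms of $\kappa,W,\eta_0$ in (c) and (d).
\end{lemma}
\begin{proof}See Appendix~\ref{app:orbits}.\end{proof}

Finally, projection can turn independent noises into a force that is identical at all agents, so that averaging does not weaken it. We tune this force to a resonance of the method.

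\begin{lemma}\label{lem:noise}
Let $\eta_x\le\mu$, $\eta_y\le2$, and $b,N\ge1$. There are an instance and an unbiased oracle of variance at most $672\,b\mu/\eta_x$ for which, with probability at least $1/2$, DSGTA satisfies $|\nabla\Phi(\bar x^t)|=1/\mu$ for all $t\le N$. The residual $R_0$, the diameters, and $(\Phi(\bar x^0)-\Phi^*)^{1/2}$ are at most $C/\mu$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:noise}.\end{proof}

\section{Main Results}\label{sec:main}

To treat the two deterministic methods together, define
\[
\Gamma:=\begin{cases}\kappa^{3/2}+\rho_-^{-2}&\text{for DGTA},\\ \kappa\rho_-^{-2}&\text{for GT-Max},\end{cases}
\qquad \Lambda:=\Gamma+\kappa^{3/4}\chi+\rho_+^{-1}.
\]

\begin{theorem}\label{thm:up}
There is a universal $c_0>0$ with the following property. Suppose Assumptions~\ref{as:W} and~\ref{as:f} hold and $\Phi(\bar x^0)-\Phi^*\le\Delta$. If $\eta_x\le c_0/(L\Lambda)$, then GT-Max, and DGTA with $\eta_y=1/(6L)$, satisfy for all $T\ge1$
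\[
\frac1T\sum_{t=0}^{T-1}|\nabla\Phi(\bar x^t)|^2\le\frac{2\Delta}{\eta_xT}+\frac{C\Lambda^4L^2R_0^2}{T}.
\]
\end{theorem}

\begin{proof}
Take $L=1$, and note that $\kappa\le\Lambda$ and $\Xi\le4\Lambda R_0^2$. By Lemma~\ref{lem:agent}, $\cS\ge0$ and $V+\rho_-^{-2}V'\le C\Lambda\cS$. Hence \eqref{eq:supply} gives
\[
\cS\le2\eta_x^2U+Cc_0\cS+C\Lambda R_0\sqrt{\cS}+C\Lambda^2R_0^2 .
\]
For small $c_0$, Young's inequality yields
\begin{equation}\label{eq:S}
\cS\le4\eta_x^2U+C\Lambda^2R_0^2 .
\end{equation}
By smoothness and \eqref{eq:lag}, $|\nabla\Phi(\bar x^t)-\bar u^t|\le3\kappa\|\tilde x^t\|_1+12\kappa\|r^{t+1}\|$. The second term occurs only for DGTA, where its squares sum to at most $C\kappa^3\cS\le C\Lambda^2\cS$. For the first term, we use \eqref{eq:cons} together with
\[
\kappa^2\eta_x^2(1+\chi^4)V\le C\eta_x^2\Lambda^4\cS,\qquad
\kappa^2\eta_x^2\rho_-^{-4}V'\le C\eta_x^2\Lambda^4\cS .
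\]
Since $\eta_x\Lambda\le c_0\le1$, these estimates and \eqref{eq:S} show that
\[
E\le C\Lambda^2\cS+C\Lambda^3R_0^2\le Cc_0^2U+C\Lambda^4R_0^2 .
\]
Choose $c_0$ so that $Cc_0^2\le1/2$. Then \eqref{eq:descent} becomes
\begin{equation}\label{eq:final}
\frac2{\eta_x}(\Phi(\bar x^T)-\Phi^*)+\sum_{t=0}^{T-1}|\nabla\Phi(\bar x^t)|^2+\frac U4\le\frac{2\Delta}{\eta_x}+C\Lambda^4R_0^2,
\end{equation}
which proves the claim.
\end{proof}

\begin{remark}
The coefficient of $R_0^2$ is larger than in \cite{you}, but a warm-up of length independent of $\eps$ removes this term. With $L=1$, first use an admissible $\eta_x$ that also satisfies $\eta_x\Lambda^4R_0^2\le\Delta$. By \eqref{eq:final}, \eqref{eq:S}, and Lemma~\ref{lem:agent}, the gap stays below $C\Delta$, while $U$, $V$, and $\sum\|r^t\|^2$ are bounded uniformly in $T$. The pair $(\tilde x,\tilde g)$ obeys a stable linear recursion driven by $\tilde v$. Together with \eqref{eq:lag}, this bounds $\sum_tR_t^2$ in terms of the parameters alone. A uniformly random time $t$ in a long enough fixed window therefore has $\E R_t^2\le\Delta/\Lambda^3$. After switching to $\eta_x=c_0/\Lambda$ at that time, $\cO(\Lambda\Delta/\eps^2)$ further iterations suffice in expectation.
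\end{remark}

\begin{theorem}\label{thm:low}
Suppose Assumption~\ref{as:W} holds and $\kappa\ge\kappa_0$. There is $\eps_0>0$, depending only on $L,\mu,\Delta,D,R,W$, such that for all $\eps\le\eps_0$ and all constant stepsizes $\eta_x,\eta_y>0$, DGTA and GT-Max satisfy
\[
\sup_{\cP}T_\eps\ \ge\ c\,\big(\Gamma+\kappa^{3/4}\chi_\kappa\big)\frac{L\Delta}{\eps^2}.
\]
\end{theorem}

\begin{proof}
Take $L=L_0$ and $\eta_0:=1/(\Gamma+\kappa^{3/4}\chi_\kappa)$. Let $Q$ be the largest ratio supplied by Lemmas~\ref{lem:wave} and~\ref{lem:orbits} for the given stepsizes. The sizes are bounded independently of the stepsizes, so by Lemma~\ref{lem:scale} it suffices to show $Q\ge c/\eta_0$.

Part (a) gives $Q\ge1/\eta_x$, and we may therefore assume $\eta_x\ge\eta_0$ and $Q<\infty$. For GT-Max, part (c) gives $\eta_x<8\mu\rho_-^2\le2$, so $Q\ge c\Gamma$. For DGTA, parts (b) and (c) give $\eta_x,\eta_y<2$ and $Q\ge1/(8\rho_-^2)$. The geometric mean of (a) and (d) gives $Q\ge c\kappa^{3/2}/\eta_y$. This proves $Q\ge c\Gamma$ and settles the case $\eta_y\le\eta_0$.

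In the remaining cases, the stepsizes lie in $[\eta_0,2]$. Lemma~\ref{lem:wave} and part (a) then give
\[
Q^4\ge\eta_x^{-3}\cdot c\,\eta_x^3\kappa^3\chi_\kappa^4=c\,\kappa^3\chi_\kappa^4 .\qedhere
\]
\end{proof}

\begin{corollary}[Matching bounds]\label{cor:tight}
Suppose Assumption~\ref{as:W} holds, $\kappa\ge\kappa_0$, and either $\kappa\ge n$ or $W$ is vertex-transitive. Let the class $\cP$ be well initialized, meaning $LR^2\le\Delta/\Lambda^3$. Then for $\eps\le\eps_0$, DGTA and GT-Max satisfy, with universal implied constants,
\[
\inf_{\eta_x,\eta_y>0}\ \sup_{\cP}\ T_\eps=\Theta\left(\big(\Gamma+\kappa^{3/4}\chi\big)\frac{L\Delta}{\eps^2}\right).
\]
For vertex-transitive $W$, one may replace $\chi$ by $1/(1-\lambda_2)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:up} with $\eta_x=c_0/(L\Lambda)$ gives $\eps^2T_\eps\le C\Lambda L\Delta$. Since $\Gamma\ge\kappa$, Lemma~\ref{lem:chi} gives $\Lambda\le C(\Gamma+\kappa^{3/4}\chi_\kappa)$ and the last assertion. Theorem~\ref{thm:low} completes the proof.
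\end{proof}

We now turn to stochastic gradients.

\begin{theorem}\label{thm:sto}
Let $\kappa\ge\kappa_0$. There is $\eps_0>0$, depending only on $L,\mu,\Delta,D,R$, with the following property. Take any $\eps\le\eps_0$, $\sigma>0$, matrix $W$ satisfying Assumption~\ref{as:W}, batch size $b$, and constant stepsizes. Then there are an instance in $\cP$ and an oracle satisfying Assumption~\ref{as:noise} for which DSGTA has
\[
\E|\nabla\Phi(\bar x^t)|^2>\eps^2\qquad\text{whenever}\qquad bt<c\,\frac{\kappa^3L\Delta\sigma^2}{\eps^4}.
\]
\end{theorem}

\begin{proof}
Take $L=L_0$ and put $\eta_*:=2688\,b\mu^3\eps^2/\sigma^2$. If $\eta_x\ge\mu$ or $\eta_y\ge2$, use exact gradients with Lemmas~\ref{lem:scale} and~\ref{lem:orbits}(b). If $\eta_x\le\eta_*$, use Lemma~\ref{lem:orbits}(a) instead, which gives $bT_\eps\ge b\Delta/(8\eta_*\eps^2)$. This has the required order.

Otherwise, take the instance of Lemma~\ref{lem:noise} with $N$ beyond the stated horizon. With $a=2\mu\eps$, replace $f_i$ by $a^2f_i(\cdot/a)$, and multiply the sets, starting points, and noise by $a$. For small $\eps$, the new instance lies in $\cP$. Its variance is at most $\sigma^2\eta_*/\eta_x\le\sigma^2$, and $\E|\nabla\Phi(\bar x^t)|^2\ge\frac12(2\eps)^2$ for $t\le N$.
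\end{proof}

\begin{remark}
For a fixed spectral gap, Theorem~\ref{thm:sto} matches the dependence on $\kappa$ and $\eps$ in the large-batch bound of \cite[Corollary 4.1.3]{you}. For large $\kappa$, it contradicts the rate $\cO((\kappa L\Delta/n+\kappa^2L^2D^2)\sigma^2\eps^{-4})$ derived from \cite[Corollary 4.1.2]{you} for $b=1$. (Adding decoupled stationary coordinates makes the gap and the diameters exactly $\Delta$ and $D$.) The stepsizes of that corollary need not satisfy the condition $\eta_x\le\eta_y/(8\sqrt6\kappa^2)$ of the theorem it invokes. Also, the noise term proportional to $\eta_x^2/\eta_y^2$ in that theorem does not vanish under them as $T$ grows.
\end{remark}

\section{Examples}\label{sec:ex}

We evaluate Corollary~\ref{cor:tight} in three cases, omitting the factor $L\Delta/\eps^2$.

\paragraph{Rings.} On a ring with weights $1/3$, we have $1-\lambda_2=\Theta(n^{-2})$ and $\lambda_n\ge-1/3$. The complexity of DGTA is $\Theta(\kappa^{3/2}+\kappa^{3/4}n^2)$, whereas \eqref{eq:old} gives $\cO(\kappa^2n+\kappa n^4)$. Once $n\ge\kappa^{3/8}$, free exact maximization saves at most a constant factor.

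\paragraph{Equal spectra with different complexities.} Let $n$ be even and $0<p<1$. Consider $W=(\one\one^\top+(1-p)\phi\phi^\top)/n$ with
\[
\phi=(1,\dots,1,-1,\dots,-1)\quad\text{(equal halves)},\qquad\text{or}\qquad\phi=\frac{(n-1,-1,\dots,-1)}{\sqrt{n-1}}.
\]
The first network has two weakly linked halves, and the second has one weakly linked agent. Both matrices are positive and have the eigenvalues $1,1-p,0,\dots,0$. Here $\chi^2=(1-p)^2p^{-2}\|\phi\|_1$, and $\|\phi\|_1$ equals $1$ and $2\sqrt{n-1}/n$, respectively. For $\kappa=n=1/p$, the complexities of DGTA are $\Theta(\kappa^{7/4})$ and $\Theta(\kappa^{3/2})$. Hence no bound that depends on $W$ only through its spectrum is tight on all networks.

\paragraph{Exact maximization can be slower.} Take two agents with self-weights $\frac12\kappa^{-3/4}$. Then $1+\lambda_n=\kappa^{-3/4}$ and $\chi\le1$. DGTA has complexity $\Theta(\kappa^{3/2})$, while GT-Max has complexity $\Theta(\kappa^{5/2})$.

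\section{Conclusion}\label{sec:end}

Under the conditions of Corollary~\ref{cor:tight}, the network and the condition number interact in optimally tuned DGTA through the single term $\kappa^{3/4}\chi$, and exact local maximization does not remove it. For DSGTA, no choice of constant stepsizes, batch size, or network lowers the worst-case sample complexity per agent below order $\kappa^3\eps^{-4}$. Our deterministic bounds need not match on general networks with $n\gg\kappa$, and the lower bounds do not cover time-varying stepsizes.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:chi}}\label{app:chi}

The matrix $M$ is positive semidefinite, with eigenvalues $0$ and $\lambda_j^2/(1-\lambda_j)^2\le\rho_+^{-2}$ for $j\ge2$. This gives the first claim. Put $m:=|\lambda_2|/(1-\lambda_2)$, so that $1/\rho_+\le1+m$.

If $\kappa\ge n$, the entrywise constraint in \eqref{eq:chi} is redundant. An eigenvector for $\lambda_2$ with $\|\phi\|=1$ has $\|\phi\|_1\ge n^{-1/2}$, and hence $m\le n^{1/4}\chi$.

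If $W$ is vertex-transitive, the orthogonal projector onto the $\lambda_2$-eigenspace has constant diagonal. The projection $\phi$ of a standard Gaussian vector therefore has identically distributed entries, and $\E\|\phi\|_1=\sqrt{2/\pi}\,(\E\|\phi\|^2)^{1/2}$. Thus some eigenvector has $\|\phi\|=1$ and $\|\phi\|_1\ge\sqrt{2/\pi}$. For $a=\operatorname{sign}\phi$,
\[
\chi_\kappa^2\ge\|Ma\|_1\ge\ip{a,Ma}\ge m^2\ip{a,\phi}^2\ge2m^2/\pi .
\]

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

Restricting $f_i(x,\cdot)$ to the affine hull of $\cY_i$ does not change the iterates, so we may assume that $\cY_i$ has nonempty interior. A convex function with $1$-Lipschitz gradient on an open convex set has a $1$-cocoercive gradient \cite{perez}. By continuity, for all $y,y'\in\cY_i$,
\begin{equation}\label{eq:coco}
|\nabla_yf_i(x,y)-\nabla_yf_i(x,y')|^2\le(\nabla_yf_i(x,y)-\nabla_yf_i(x,y'))\cdot(y'-y).
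\end{equation}

Since $\Phi$ is $2\kappa$-smooth and $\bar x^{t+1}=\bar x^t-\eta_x\bar u^t$,
\[
\tfrac2{\eta_x}\big(\Phi(\bar x^{t+1})-\Phi(\bar x^t)\big)\le-|\nabla\Phi(\bar x^t)|^2-(1-2\kappa\eta_x)|\bar u^t|^2+|\nabla\Phi(\bar x^t)-\bar u^t|^2 .
\]
Summation gives \eqref{eq:descent}.

For DGTA, consider $A(y):=\proj_{\cY_i}(y+\frac16\nabla_yf_i(\bar x^t,y))$, which fixes $\hat y_i(\bar x^t)$. By \eqref{eq:coco} and strong concavity, its Lipschitz constant is at most $\sqrt{1-\mu/6}\le1-\mu/12$. Since $|y_i^{t+1}-A(y_i^t)|\le|\tilde x_i^t|/6$,
\[
|y_i^{t+1}-\hat y_i(\bar x^t)|\le(1-\mu/12)|y_i^t-\hat y_i(\bar x^t)|+|\tilde x_i^t|/6 .
\]
The triangle inequality gives both \eqref{eq:lag} and $\|r^1\|\le3R_0$. For GT-Max, use the Lipschitz continuity of $\hat y_i$ and $\|s^1\|\le2\|\tilde x^0\|+\eta_x\|g^0\|\le3R_0$.

\subsection{Proof of Lemma~\ref{lem:agent}}\label{app:agent}

Fix an agent and omit its index. Define
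\[
B(t,j):=f(x^t,y^t)+q^t\cdot(y^j-y^t)-f(x^t,y^j)\ge0,\qquad d^t:=B(t-1,t)+B(t,t-1).
\]
Strong concavity gives $d^t\ge\mu|r^t|^2$. Smoothness gives
\[
f(x^t,y^{t-1})-f(x^{t-1},y^{t-1})-u^{t-1}\cdot s^t\ge-\tfrac12|s^t|^2,\qquad
f(x^{t-1},y^t)-f(x^t,y^t)+u^t\cdot s^t\ge-\tfrac12|s^t|^2 .
\]
When the two left-hand sides are added to $d^t$, the function values cancel. With $k^t:=q^t-q^{t-1}$, we obtain
\begin{equation}\label{eq:mono}
k^t\cdot r^t+d^t\le v^t\cdot s^t+|s^t|^2 .
\end{equation}
We also have $|v^t|^2\le2|s^t|^2+2|r^t|^2\le2\kappa(|s^t|^2+d^t)$.

For GT-Max, optimality of $y^t$ and $y^{t-1}$ gives $k^t\cdot r^t\ge0$. Averaging \eqref{eq:mono} over the agents yields $\sum_{t=1}^T(\bar d^t+\|s^t\|^2)\le\cS$. The claims follow because $V'\le4V$.

For DGTA, let $m=(y^{t-1}+y^t)/2$. The integrand in
\[
B(t-1,t)=\int_0^1\big(q^{t-1}-\nabla_yf(x^{t-1},y^{t-1}+\theta r^t)\big)\cdot r^t\,d\theta
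\]
is nonnegative and nondecreasing. Keeping only $\theta\ge1/2$ and using \eqref{eq:coco} gives $B(t-1,t)\ge|q^{t-1}-\nabla_yf(x^{t-1},m)|^2$. In the same way, $B(t,t-1)\ge|q^t-\nabla_yf(x^t,m)|^2$. Hence $|k^t|^2\le3d^t+3|s^t|^2$.

Firm nonexpansiveness of the projection gives $r^{t+1}\cdot(r^{t+1}-r^t)\le\eta_yr^{t+1}\cdot k^t$. By Young's inequality,
\[
\frac{|r^{t+1}|^2-|r^t|^2}{2\eta_y}+\frac{|r^{t+1}-r^t|^2}{4\eta_y}\le k^t\cdot r^t+\eta_y|k^t|^2 .
\]
Inserting $\eta_y=1/6$, the bound on $|k^t|^2$, and \eqref{eq:mono}, we get
\[
3(|r^{t+1}|^2-|r^t|^2)+\tfrac32|r^{t+1}-r^t|^2+\tfrac12d^t\le v^t\cdot s^t+\tfrac32|s^t|^2 .
\]
Summing over $t$ and averaging over the agents yields
\begin{equation}\label{eq:diss}
\|r^1\|^2+\|r^{T+1}\|^2+\sum_{t=1}^T\big(\bar d^t+\|s^t\|^2+\|r^{t+1}-r^t\|^2\big)\le2\cS .
\end{equation}
This proves the first two claims.

To bound $V'$, let $m'=(y^{t-1}+y^{t+1})/2$ and
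\[
J(x):=2f(x,m')-f(x,y^{t-1})-f(x,y^{t+1}).
\]
This function is $4$-smooth and, by concavity, nonnegative on all of $\R^d$. Therefore $|\nabla J|^2\le8J$. The tangent bound $f(x^t,m')\le f(x^t,y^t)+q^t\cdot(m'-y^t)$ gives $J(x^t)\le d^t+d^{t+1}$. Comparing $u^{t+1}-2u^t+u^{t-1}$ with $-\nabla J(x^t)$ term by term,
\[
|v^{t+1}-v^t|\le|s^{t+1}|+|s^t|+|r^{t+1}-r^t|+\sqrt{8(d^t+d^{t+1})}.
\]
Also $|v^1|\le|s^1|+|r^1|$ and $|v^T|\le|s^T|+|r^{T+1}|+|r^{T+1}-r^T|$. Now \eqref{eq:diss} gives $V'\le C\cS$.

\subsection{Proof of Lemma~\ref{lem:net}}\label{app:net}

Set $v^t=0$ outside $1\le t\le T$. Solving \eqref{eq:gt} gives $\tilde x^t=\xi^t+z^t$ for $0\le t\le T$, where
\[
\xi^t:=W^t(\tilde x^0-t\eta_x\tilde g^0),\qquad z^t:=-\eta_x\sum_{j\ge1}jW^{j+1}\tilde v^{t-j}.
\]
Since $\eta_x\le1-\lambda$,
\[
\sum_{t\ge0}\|\xi^t\|^2\le\frac{2\|\tilde x^0\|^2}{1-\lambda}+\frac{4\eta_x^2\|g^0\|^2}{(1-\lambda)^3}\le\Xi .
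\]
Consider an eigenspace of $W$ with eigenvalue $w\ne1$, and generating functions on the circle $|\zeta|=1$. Those of $z^t$ and $z^t-z^{t-1}$ equal that of $\tilde v^t$ multiplied by $-\eta_xF_w$ and $-\eta_xK_w$, where
\[
F_w:=\frac{w^2\zeta}{(1-w\zeta)^2},\qquad K_w:=(1-\zeta)F_w .
\]
We claim that
\begin{equation}\label{eq:freq}
4\eta_x|K_w|^2-\re K_w\le6+3\rho_-^{-2}|1-\zeta|^2 .
\end{equation}
We may assume $K_w\ne0$. If $w>0$, then
\[
\re\frac{w^2}{K_w}=\re\Big(\frac{1-\zeta}\zeta+2(1-w)+\frac{(1-w)^2\zeta}{1-\zeta}\Big)
=-\frac{|1-\zeta|^2}2+2(1-w)-\frac{(1-w)^2}2 .
\]
Multiply by $|K_w|^2/w^2$ and use $|1-w\zeta|^2=(1-w)^2+w|1-\zeta|^2$. This gives $\re K_w\ge(1-w)|K_w|^2-\frac12$, and \eqref{eq:freq} follows from $4\eta_x\le1-w$.

If $w<0$, then $|1-w\zeta|\ge\rho_-$. Moreover, $|1-w\zeta|\ge1$ when $\re\zeta\ge0$, and $|1-\zeta|\ge1$ otherwise. Therefore
\begin{equation}\label{eq:neg}
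|F_w|\le\rho_-^{-2},\qquad |F_w|\le\max\{1,\rho_-^{-2}|1-\zeta|\}.
\end{equation}
The first bound shows that the left side of \eqref{eq:freq} is at most $3|K_w|$. The second then proves \eqref{eq:freq}.

By Parseval's identity and \eqref{eq:freq},
\[
\sum_{t=1}^T\big(\ip{\tilde v^t,z^t-z^{t-1}}+4\|z^t-z^{t-1}\|^2\big)\le6\eta_xV+3\eta_x\rho_-^{-2}V'.
\]
The same sum with $\xi$ in place of $z$ is at most $2\sqrt{V\Xi}+16\Xi$. For the averages, $\bar s^t=-\eta_x\bar u^{t-1}$ gives
\[
\sum_{t=1}^T\big(\bar v^t\cdot\bar s^t+2|\bar s^t|^2\big)=\frac{\eta_x}2\Big(|\bar u^0|^2-|\bar u^T|^2+\sum_{t=1}^T|\bar v^t|^2\Big)+2\eta_x^2U\le\Xi+\eta_xV+2\eta_x^2U .
\]
Adding these three bounds proves \eqref{eq:supply}.

For \eqref{eq:cons}, split $z=z_++z_-$ according to $w\ge0$ or $w<0$. By \eqref{eq:neg}, $\sum_t\|z_-^t\|^2\le\eta_x^2(V+\rho_-^{-4}V')$. For $w\ge0$, the multiplier $F_w$ is $w^2/(1-w)^2$ times a function of modulus at most one. Hence $z_+^t=Ma^t$ with $\sum_t\|a^t\|^2\le\eta_x^2V$. Finally, if $a\in\R^{n\times d}$ and $\theta\in\R^d$ is standard Gaussian, then
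\[
\sqrt{2/\pi}\,\|Ma\|_1=\E\|Ma\theta\|_1\le\chi^2\,\E\|a\theta\|\le\chi^2\|a\| .
\]
Combining the bounds for $\xi$, $z_-$, and $z_+$ proves \eqref{eq:cons}.

\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

Let $a:=2\eps/G$ and $N:=\lfloor\Delta/(2a^2P)\rfloor$, with $N$ arbitrarily large if $P=0$. Add to $f_i$ the function
\[
(g_i^0-u_i^0)\cdot x+\tfrac12\operatorname{dist}(\tau,[0,\nu N])^2 .
\]
The linear terms average to zero, preserve all gradient differences, and enforce $g^0=u^0$. The last term and its gradient vanish along the orbit for $t\le N$. Thus the method follows the orbit up to time $N$. The new functions are $L_0$-smooth. Since $-\bar\gamma\tau+\frac12\operatorname{dist}(\tau,[0,\nu N])^2\ge-PN-\bar\gamma^2/2$, the initial gap is at most $PN+2K^2G^2$.

Now replace $f_i$ by $a^2f_i(\cdot/a)$, and multiply the sets and starting points by $a$. This preserves $L_0$ and $\mu$, and multiplies all iterates and gradients by $a$. The gap becomes at most $\Delta/2+8K^2\eps^2\le\Delta$, and $R_0$ and the diameters become at most $2K\eps$. The instance lies in $\cP$, and $|\nabla\Phi(\bar x^t)|\ge2\eps$ for $t\le N$. Hence $T_\eps\ge N+1$.

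\subsection{Proof of Lemma~\ref{lem:wave}}\label{app:wave}

Here and in the next two subsections, every function has a gradient whose Lipschitz constant on its domain is bounded by a number independent of $L_0$. We take $L_0$ to exceed these numbers by one.

\emph{Construction.} Let $\phi$ attain $\chi_\kappa$ in \eqref{eq:chi}, and put $a:=\tilde\phi/(2\sqrt{L_0})$. Then
\[
\bar a=0,\qquad\|a\|\le1,\qquad\sqrt\mu\,|a_i|\le1,\qquad\|Ma\|_1=\chi_\kappa^2/(2\sqrt{L_0}).
\]
Let $a^2$ denote the entrywise square. For $\zeta=e^{\ii\omega}$ with small $\omega>0$, define
\begin{gather*}
N_\omega:=(\zeta-1)W^2(\zeta I-W)^{-2}(I-\one\one^\top/n),\qquad A:=-\|a\|^2-\frac{\zeta-1}{\eta_x},\\
Y:=a/\sqrt\mu,\qquad X:=\one-\eta_xN_\omega a^2,\qquad Z:=-\eta_xN_\omega Y,\\
\beta_i:=\frac{\zeta-1}{\eta_y}Y_i-\sqrt\mu\,a_i(X_i-1)-Z_i .
\end{gather*}
For GT-Max, read $1/\eta_y$ as $0$. Note that $\bar X=1$ and $\bar Z=0$.

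As $\omega\to0$, we have $N_\omega=\ii\omega M+\cO(\omega^2)$. Also, $N_\omega$ and $M$ share a real eigenbasis and have the same kernel. We can therefore fix $\omega$, depending only on $\kappa,W,\eta_0$, such that
\begin{equation}\label{eq:small}
\im N_\omega\succeq0,\qquad|A|,|X_i|<2,\qquad|\beta_i|,|Z_i|\le\mu,\qquad\|Z\|_1\ge\frac{\eta_x\omega\|Ma\|_1}{2\sqrt\mu}.
\end{equation}

Choose $\theta_i\in\mC$ with $|\theta_i|=1$ and $\theta_iZ_i=|Z_i|$. Fix a smooth $\psi:\mC\to[0,1]$ that equals $1$ on $|z|\le2$ and $0$ on $|z|\ge3$. The primal variable is $(\tau,z_1,z_2,z_3)\in\R\times\mC^3$. The dual variable is $(y,y')\in\mC^2$, constrained by $|y|\le1/\mu$ and $|y'|\le1$. Set
\begin{align*}
h_i:={}&y\cdot\big(\sqrt\mu\,a_iz_1+z_2+\beta_ie^{\ii\tau}\big)+y'\cdot\big(z_3+\theta_i(Z_ie^{\ii\tau}-z_2)\big)\\
&-\tfrac\mu2(|y|^2+|y'|^2)+\psi(z_1)\,z_1\cdot(Ae^{\ii\tau}).
\end{align*}
By \eqref{eq:small}, its Hessian is universally bounded on the domain. Taking $y=y'=0$ shows that $H\ge-6$.

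\emph{The orbit.} Let agent $i$ follow
\[
\tau=\omega t,\qquad z_1=X_i\zeta^t,\qquad z_2=Z_i\zeta^t,\qquad z_3=0,\qquad y=Y_i\zeta^t,\qquad y'=0 .
\]
At these points, $\nabla_yh_i=(\zeta-1)Y_i\zeta^t/\eta_y$ and $\nabla_{y'}h_i=0$. The dual points are feasible, so the dual update of either method holds. The gradients in $z_1,z_2,z_3$ are $(a_i^2+A)\zeta^t$, $Y_i\zeta^t$, and $0$.

For an input $u^t=u^0\zeta^t$, the recursion \eqref{eq:gt} has the solution
\[
g^t=(\zeta-1)W(\zeta I-W)^{-1}u^t,\qquad x^t=-\eta_x\Big(\frac{\bar u^t}{\zeta-1}\one+N_\omega u^t\Big),
\]
which satisfies $\bar g^t=\bar u^t$. By the definitions of $A$, $X$, and $Z$, this reproduces $z_1,z_2,z_3$.

The derivative $\partial_\tau h_i=-Y_i\im\beta_i+X_i\cdot(\ii A)$ is constant along the orbit. Put $\gamma_i:=\omega/\eta_x+\partial_\tau h_i$, and set the $\tau$-component of every tracker to $-\omega/\eta_x$. Then $\tau$ advances by $\nu=\omega$ at each step.

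\emph{The ratio.} We have $\bar X\cdot(\ii A)=\sin\omega/\eta_x\le\omega/\eta_x$, and
\[
\ip{Y,\im\beta}=\frac{\sin\omega}{\eta_y}\|Y\|^2+\eta_x\ip{a^2,(\im N_\omega)a^2}+\eta_x\ip{Y,(\im N_\omega)Y}\ge0 .
\]
Thus $\bar\gamma\le2\omega/\eta_x$, and we may take $P=2\omega^2/\eta_x$.

At the average iterate, $z_2=z_3=0$. The best response of agent $i$ there has $y'=|Z_i|\zeta^t/\mu$, which is feasible by \eqref{eq:small}. Consequently,
\[
|\nabla_{z_3}\Phi(\bar x^t)|=\frac{\|Z\|_1}\mu\ge G:=\frac{\eta_x\omega\|Ma\|_1}{2\mu^{3/2}},\qquad
\frac{G^2}P=\frac{\eta_x^3\|Ma\|_1^2}{8\mu^3}\ge c\,\eta_x^3\kappa^3\chi_\kappa^4 .
\]
For stepsizes in $[\eta_0,2]$, all coefficients are bounded and $G$ is bounded away from zero. This bounds the size.

\subsection{Proof of Lemma~\ref{lem:orbits}}\label{app:orbits}

Unless stated otherwise, the agents are identical and share their iterates, $g^t=u^t$, $\cY_i=[-1,1]$, and $\gamma_i=\nu=P=0$. The size bounds can be read off the formulas. When $\eta_y\le2$, put $\delta:=\eta_y\mu\le1/2$. For $|\zeta|=1$,
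\begin{equation}\label{eq:circle}
|\zeta-1+\delta|^2=\delta^2+(1-\delta)|\zeta-1|^2 .
\end{equation}

(a) Take $h=-\frac\mu2y^2$, $y^t=0$, and $\gamma_i=1$. Then $\nu=P=\eta_x$ and $G=1$.

(b) If $\eta_x\ge2$, let $j$ be the largest odd integer not exceeding $\eta_x$, and let $k=\pi j/\eta_x\in[\pi/3,\pi]$. For $h=k^{-1}\sin(kz)-\frac\mu2y^2$ and $y^t=0$, the iterate $z^t$ alternates between $0$ and $-\eta_x$, and $G=1$. This orbit also applies to GT-Max.

If $\eta_y\ge2$, take $h=-\frac12y^2+\frac14(1-y^2)\sin z$. Then $z^t=0$, $y^t=(-1)^t$ is an orbit. Since $\Phi=\frac14\sin z$, we have $G=1/4$.

If $\mu\le\eta_x<2$ and $\eta_y<2$, take $z,y\in\mC$ with $|y|\le1/\mu$, and let
\[
h=\beta\,z\cdot y-\tfrac\mu2|y|^2,\qquad\beta=\sqrt{\mu/\eta_x}\le1 .
\]
A root $\zeta$ of $\zeta^2-(2-\delta)\zeta+1$ has modulus one. The sequences $z^t=\zeta^t$ and $y^t=\eta_y\beta\zeta^t/(\zeta-1+\delta)$ solve the recursions and are feasible by \eqref{eq:circle}. Here $G=\beta^2/\mu\ge1/2$.

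(c) First let $\lambda_n\le-1/2$. Choose an eigenvector $\phi$ for $\lambda_n$ with $\max_i|\phi_i|=\phi_{i_0}=1$, and put $\alpha:=\rho_-^2/(2\eta_x\lambda_n^2)$. For DGTA, $\alpha\le1$, and we take $h_i=\frac\alpha2z^2-\frac\mu2y^2$ with $y^t=0$. For GT-Max, $\alpha\mu\le1$, and we take $h_i=\sqrt{\alpha\mu}\,zy-\frac\mu2y^2$ on $|y|\le1/\mu$. In both cases, add $\int_0^z(1-|\theta|)_+\,d\theta$ to $h_{i_0}$. Its derivative vanishes at $z=\pm1$, so
\[
z^t=(-1)^t\phi,\qquad u^t=\alpha z^t,\qquad g^t=(2\lambda_n/\rho_-)u^t
\]
solves \eqref{eq:gt}. We have $\bar z^t=0$ and $G=\Phi'(0)=1/n$.

Now let $\lambda_n>-1/2$, so that $\rho_->1/2$. The first orbit of (b) covers $\eta_x\ge2$. What remains is GT-Max with $2\mu\le\eta_x<2$. Take identical agents with $h=\sqrt{\alpha\mu}\,zy-\frac\mu2y^2$ on $|y|\le1/\mu$, where $\alpha=2/\eta_x$. Then $z^t=(-1)^t$ and $G=\alpha\ge1$.

(d) Choose $\zeta=e^{\ii\omega}$, $0<\omega<\pi$, with $|\zeta-1|^2=3\delta^2/(1-\delta)$. Then $\omega\le\frac\pi2\sqrt6\,\delta\le4\delta$. By \eqref{eq:circle}, $\beta:=\mu+(\zeta-1)/\eta_y$ has modulus $2\mu$. Use the primal variable $(\tau,z)\in\R^2$, the dual set $\{(y,y')\in\mC\times\R:|y|\le1+y',\ y'\le1\}$, and
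\[
h=y\cdot(\beta e^{\ii\tau/\sqrt\mu})+zy'-\tfrac\mu2(|y|^2+y'^2).
\]
Put $\nu=\omega\sqrt\mu$ and $\gamma_i=\nu/\eta_x-\im\beta/\sqrt\mu$. Substitution shows that $\tau^t=\nu t$, $y^t=\zeta^t$, $z^t=y'^t=0$ solves the recursions. Since $\im\beta>0$, we may take $P=\nu^2/\eta_x\le16\eta_y^2\mu^3/\eta_x$. The best response is the projection of $(\beta\zeta^t/\mu,0)$ onto the dual set. It has $|y|=3/2$ and $y'=1/2$, so $G=\partial_z\Phi=1/2$.

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\emph{The required force.} Let $\delta=\eta_y\mu\le1/2$. By \eqref{eq:circle}, there is $\zeta$ with
\[
|\zeta|=1,\qquad|\zeta-1+\delta|^2=\max\{\delta^2,\eta_x\eta_y\},\qquad|\zeta-1|^2\le2\eta_x\eta_y\le2\delta .
\]
Put $Y:=\eta_y/(\zeta-1+\delta)$ and $F:=-(\zeta-1)/\eta_x-Y$, and note that $|Y|\le1/\mu$. If $\eta_x\eta_y\le\delta^2$, then $\zeta=1$ and $F=-1/\mu$. Otherwise $Y=(\zeta^{-1}-1+\delta)/\eta_x$, and $F=(|\zeta-1|^2-\delta)/\eta_x$. In both cases,
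\begin{equation}\label{eq:F}
|F|\le\min\Big\{\frac\delta{\eta_x},\frac1\mu\Big\}\le\sqrt{\frac{\eta_y}{\eta_x}},\qquad\text{and so}\qquad|F|(|\zeta-1|+\delta)\le\tfrac52\eta_y .
\end{equation}

\emph{The instance.} The primal variable is $z\in\mC$. The dual variables are $y\in\mC$ with $|y|\le1/\mu$, and four pairs $(a_j,p_j)\in\R\times\R^{m+1}$, $j=0,\dots,3$, with $|p_j|\le a_j\le1/\mu$. Here $m:=2n(bN)^2$. Every agent has the function
\[
f=z\cdot y+\sum_{j=0}^3a_j(\ii^j\cdot z-6)-\frac\mu2\Big(|y|^2+\sum_{j=0}^3(a_j^2+|p_j|^2)\Big).
\]
Then $\Phi\ge0$. For $|z|\le1$, the best response is $y=z/\mu$, $a_j=0$, $p_j=0$, so $\nabla\Phi(z)=z/\mu$.

Define $\alpha_j(z):=(\ii^j\cdot Fz)_+$, which satisfies $\sum_j\ii^j\alpha_j(z)=Fz$. We will keep all agents in the state
\begin{equation}\label{eq:state}
z^t=\zeta^t,\qquad y^t=Y\zeta^t,\qquad a_j^t=|p_j^t|=\alpha_j(\zeta^t).
\end{equation}
Start in this state with $p_j^0=\alpha_j(1)e_0$, where $e_0,\dots,e_m$ is the standard basis. The claimed bounds on the initial data follow from $|Y|,|F|\le1/\mu$.

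\emph{The oracle.} For $|z|=1$, put
\begin{gather*}
d_j:=\alpha_j(\zeta z)-(1-\delta)\alpha_j(z),\qquad \ell_j:=2d_j+\eta_y(6-\ii^j\cdot z),\\
\sigma_j(z):=\eta_y^{-1}\sqrt{\ell_j\big(2(1-\delta)\alpha_j(z)+\ell_j\big)} .
\end{gather*}
By \eqref{eq:F}, $|d_j|\le\frac52\eta_y$. Thus $0\le\ell_j\le12\eta_y$ and $\sigma_j^2\le24|F|/\eta_y+144\le168\mu/\eta_x$. Extend $\sigma_j$ to $\mC$ by $\min\{1,|z|\}\sigma_j(z/|z|)$, with value $0$ at $0$.

The oracle draws $\xi$ uniformly from $\{\pm e_1,\dots,\pm e_m\}$ and adds $\sqrt b\,\sigma_j(z)\xi$ to $\nabla_{p_j}f$ for each $j$. All other components are exact. It is unbiased, with variance at most $672\,b\mu/\eta_x$.

\emph{The trajectory.} With probability at least $1-n(bN)^2/m=1/2$, no agent draws the same coordinate twice in its first $bN$ calls. On this event, we prove \eqref{eq:state} by induction, along with the fact that $p_j^t$ is supported on $e_0$ and previously drawn coordinates.

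In state \eqref{eq:state}, every agent has the primal gradient $(Y+F)\zeta^t=-(\zeta-1)\zeta^t/\eta_x$. Hence $g^t=u^t$ and $z^{t+1}=\zeta^{t+1}$. The definition of $Y$ gives $y^{t+1}=Y\zeta^{t+1}$.

The averaged noise in $p_j$ has norm exactly $\sigma_j(\zeta^t)$ and is orthogonal to $p_j^t$. Write $\alpha:=\alpha_j(\zeta^t)$ and $\alpha^+:=\alpha_j(\zeta^{t+1})$. The pair $(a',p')$ before projection satisfies
\[
a'=(1-\delta)\alpha-\eta_y(6-\ii^j\cdot\zeta^t),\qquad|p'|=(1-\delta)\alpha+\ell_j=2\alpha^+-a' .
\]
Since $\alpha^+\ge0$ and $\alpha^+-a'\ge d_j+5\eta_y>0$, we have $|p'|\ge|a'|$. The projection onto the cone $\{|p|\le a\}$ therefore has $a=|p|=(a'+|p'|)/2=\alpha^+$, with $p$ a multiple of $p'$. As $\alpha^+\le|F|\le1/\mu$, it is also the projection onto the truncated cone. This completes the induction, and $|\nabla\Phi(\bar x^t)|=1/\mu$ for all $t\le N$.

\end{document}
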